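# The Critical Lipschitz Constant for Forecasting Scalar Harris Recurrent Autoregressions with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

Harris recurrence and continuity suffice to estimate a transition law at a fixed point. We ask how far they suffice for sequential forecasting of a scalar autoregression with iid Gaussian noise and an unknown $L$-Lipschitz regression function. The answer changes at $L=\sqrt3$. If $L<\sqrt3$, recurrence forces the average truncated error of a nearest neighbor forecaster to vanish, at a polynomial rate, along an infinite sequence of random horizons. If $L>\sqrt3$, then for every forecaster there is a recurrent model, with polynomial return time tails, in which the error exceeds $\exp(n^{1/50})$ on a set of times $n$ of density one. The restriction to a sequence of horizons cannot be removed for any $L>1$. The case $L=\sqrt3$ is left open.

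**Key Words:** Lower Bound, Nearest Neighbor, Nonlinear Autoregression, Null Recurrence, Sequential Forecasting.

## 1 Introduction

This paper studies the limits of one step ahead forecasting when the only assumption on long run behavior is Harris recurrence. Building on Yakowitz (1993), Sancetta (2007) estimates conditional quantities at $x$ by waiting for $m$ visits to a small ball around $x$. His Theorem 23 takes $x$ to be the current state and states that the average error vanishes. However, the $m^{th}$ visit may occur after the date to be forecast. His Corollary 28, on quantile forecasts, assumes tightness. We ask how much survives when forecasts may use only the past and tightness is not assumed.

It is not surprising that an occasional long excursion into new territory can spoil the average error for a while. The harder question is whether recurrence forces the average to recover. For scalar autoregressions with Gaussian noise, we show that it does when the Lipschitz constant is below $\sqrt3$, and that no method can ensure recovery when it is above $\sqrt3$. Behind this is a fact about the paths. Below $\sqrt3$, the running maximum of a recurrent autoregression is infinitely often smaller than $N^{1-a}$, for some $a>0$. Above $\sqrt3$, it can exceed every power of $N$ at all large times.

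Results for recurrent series mostly concern a fixed point (Yakowitz, 1993, Karlsen and Tjøstheim, 2001, and, for Lipschitz conditional means, Guerre, 2004). Others give uniform convergence under additional regularity conditions (Wang and Chan, 2014, Gao et al., 2015). They do not say whether an arbitrary recurrent chain spends its time where the estimator is accurate.

The closest lower bound known to us is due to Ryabko (1988); see Theorem 2 in Györfi et al. (1998). It shows that every forecaster errs infinitely often, with positive probability, on some stationary Markov chain. We borrow its idea of hiding information at states not yet visited. The errors in that construction occur at a set of times of density zero. Morvai and Weiss (2011) obtain failure of the average absolute error for stationary processes, by means of rare large values. Here the errors occur at a set of times of density one, in a Lipschitz model with Gaussian noise, and the range of Lipschitz constants is sharp up to its endpoint.

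The constant has a deterministic precedent. Kwietniak and Ubik (2013) proved that $\log\sqrt3$ is the infimum of the entropy, computed on compact subsystems, of transitive maps of the line. Like their examples, ours swaps the two half lines and folds in three under the second iterate. Their theorem does not give our positive result, because a recurrent autoregression need not have a transitive regression function, as the random walk shows. For a critical Lipschitz constant in a different problem, feedback stabilization, see Xie and Guo (2000).

Section 2 states the results and Section 3 applies them to the forecasting problems in Sancetta (2007). Section 4 explains the constant informally. Proofs are in the Appendix.

## 2 Forecasting under Harris Recurrence

### 2.1 The Model and the Forecaster

**Condition 1** *$X_0=0$ and $X_n=f(X_{n-1})+Z_n$, where the $Z_n$ are iid standard normal and $f\in\mathcal R(L)$. Here $\mathcal R(L)$ is the set of $L$-Lipschitz $f:\mathbb R\to\mathbb R$ for which the chain is Harris recurrent: from any starting point, it a.s. visits any given set of positive Lebesgue measure infinitely often.*

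Rescaling the state changes the noise variance but not $L$, so unit variance is only a normalization. A *forecaster* is a sequence $\hat X_n$ of measurable functions of $X_0,\dots,X_{n-1}$ and, possibly, of an independent randomization. Define
$$\Delta_n:=|\hat X_n-f(X_{n-1})|,\qquad \ell_N:=\frac1N\sum_{n=1}^N\min\{1,\Delta_n\},\qquad M_N:=\max_{n\le N}|X_n|.$$

We use the estimator of Yakowitz and Sancetta with dyadic intervals in place of balls, at the finest resolution the past allows. Let $T_Q(i)$ be the time of the $i^{th}$ visit to $Q$. At time $n$, take the largest $j\ge0$ such that the half open dyadic interval $Q\ni X_{n-1}$ of length $2^{-j}$ contains at least $4^j$ of $X_0,\dots,X_{n-2}$. Set
$$\hat X_n:=4^{-j}\sum_{i=1}^{4^j}X_{T_Q(i)+1},\tag{1}$$
and $\hat X_n:=0$ if there is no such $j$. This rule does not use $L$.

**Proposition 2** *Under Condition 1, there is an a.s. finite random variable $\Gamma$ such that (1) satisfies $\ell_N\le\Gamma\,[(M_N+1)/N]^{1/4}$ for all $N$.*

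### 2.2 The Critical Constant

**Theorem 3** *For every $L<\sqrt3$ there is $a=a(L)>0$ such that, under Condition 1, a.s.*
$$M_N\le N^{1-a}\quad\text{for infinitely many }N.$$
*Along these horizons, (1) satisfies $\ell_N=O(N^{-a/4})$.*

In the lower bounds, $f$ is drawn at random, independently of the noise and of the forecaster's randomization. We write $P_f$ for probability given $f$.

**Theorem 4** *For every $L>\sqrt3$ there is a random $f$, a.s. in $\mathcal R(L)$, with the following properties.*

*i. For every forecaster, a.s.,*
$$\frac1N\,\#\left\{n\le N:\ \Delta_n>\exp(N^{1/50})\right\}\to1 .$$

*ii. For some $c>0$, a.s. $M_N\ge\exp(cN^{1/4})$ for all large $N$.*

*iii. The set $\mathcal C=\{f=0\}$ is an atom containing $0$. For some $\beta>0$ and almost every $f$, the return time $\tau:=\inf\{n\ge1:X_n\in\mathcal C\}$ satisfies*
$$c_f\,t^{-1/2}\le P_f(\tau\ge t)\le C_f\,t^{-\beta},\qquad t\ge1,$$
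*with $0<c_f,C_f<\infty$.*

By Fubini's theorem, each forecaster fails as in *i.* for some nonrandom $f\in\mathcal R(L)$. By *iii.*, the chain is null recurrent, but regenerates a polynomial number of times by time $N$. Hence the failure is not due to extremely slow recurrence. The two theorems give the following zero-one statement.

**Corollary 5** *With the infimum taken over all forecasters,*
$$\inf_{\hat X}\ \sup_{f\in\mathcal R(L)}\mathbb E_f\Big[\liminf_N\ell_N\Big]=\begin{cases}0,&L<\sqrt3,\\ 1,&L>\sqrt3.\end{cases}$$

### 2.3 The Need for a Subsequence

**Proposition 6** *For every $L>1$ there are nonrandom $N_k\to\infty$ and a random $f$, a.s. in $\mathcal R(L)$, such that $\ell_{N_k}\to1$ a.s. for every forecaster.*

**Remark 7** *This does not extend to $L\le1$. In that case, the distance from $0$ to its image under successive maps $x\mapsto f(x)+Z_n$ is subadditive, so $|X_n|/n$ converges a.s. by Kingman's theorem. Recurrence makes the limit zero, and Proposition 2 gives $\ell_N\to0$.*

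## 3 Applications

### 3.1 Conditional Minimum Estimators

Consider the losses $y\mapsto\min\{1,|y-\theta|\}$, $\theta\in\mathbb R$, with the metric $\min\{1,|\theta-\theta'|\}$. The family is bounded and equicontinuous. Under Condition 1, the transition law is continuous in $x$ and the conditional risk is strictly increasing in $|\theta-f(x)|$. The assumptions on the chain and on the losses in Theorem 23 of Sancetta (2007) therefore hold, and its criterion is $\mathbb E\ell_N$.

That theorem has no counterpart for forecasts computed from the past. For any forecaster, Proposition 6 gives a model with $\limsup\mathbb E\ell_N=1$ as soon as $L>1$. Theorem 4 gives one with $\mathbb E\ell_N\to1$ when $L>\sqrt3$.

### 3.2 Conditional Quantiles

Fix $u\in(0,1)$ and let $\psi(x):=ux^++(1-u)x^-$. Let $Q(u|x)$ be the conditional $u$ quantile.

**Corollary 8** *If $L>\sqrt3$, then for any quantile forecaster $\hat Q_n$ there is $f\in\mathcal R(L)$ such that, a.s.,*
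$$\frac1N\sum_{n=1}^N\mathbb E_{n-1}\left[\psi(X_n-\hat Q_n)-\psi(X_n-Q(u|X_{n-1}))\right]\to\infty .$$

Indeed, $Q(u|x)-f(x)$ is a known constant. The summand is a fixed nonnegative function of $\hat Q_n-Q(u|X_{n-1})$ that diverges at $\pm\infty$, so Theorem 4 applies. Thus, tightness cannot be dropped from Corollary 28 in Sancetta (2007), whichever forecaster is used.

## 4 Discussion

### 4.1 The Origin of the Constant

Think of an explosive orbit that sometimes collapses to the origin. Suppose a $\Lambda$-Lipschitz map of the half line vanishes at $0$ and at a large point $z$. Between the two zeros, it can reach height $\Lambda z/2$. Beyond $z$, it cannot rise above the diagonal before $\Lambda z/(\Lambda-1)$. For an orbit to be able both to collapse and to continue outwards, the first number must exceed the second, i.e. $\Lambda>3$. A map that swaps the half lines has two steps in which to do this, so $\Lambda=L^2$.

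The proof of Theorem 3 excludes all other mechanisms in two stages. First, on the scale of a fast round trip, $f\circ f$ must be close to the identity. Second, the outward and inward journeys must then pass close to many common points. At each of these, the noise has a chance of sending the inward journey outwards again.

### 4.2 Final Remarks

We have not determined the value in Corollary 5 at $L=\sqrt3$, and the exponents are not optimized. The proof of Theorem 3 uses the order of the real line, as well as Gaussian tail and likelihood ratio bounds. No claim is made for vector autoregressions or heavy tailed noise.

## A Proofs

We write $|I|$ for Lebesgue measure and $F^2$ for $F\circ F$. The letters $c,C$ denote positive constants that may change from line to line.

### A.1 Proof of Proposition 2

The counting argument is of the kind used by Kulkarni and Posner (1995). For a dyadic $Q$ of length $2^{-j}$, put $\zeta_Q:=2^{-j}\sum_{i\le4^j}Z_{T_Q(i)+1}$, which is well defined by recurrence.

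For fixed $j$, these variables are iid standard normal. Indeed, a finite sum $\sum t_Q\zeta_Q$ equals $\sum_nH_nZ_n$, with $H_n$ predictable and $\sum H_n^2=\sum t_Q^2$. Its characteristic function is then identified by the bounded martingale $\exp\{\mathrm i\sum_{n\le N}H_nZ_n+\frac12\sum_{n\le N}H_n^2\}$.

By Doob's $L_2$ inequality for the reverse martingale of sample means,
$$S_j:=\sup_{M\in\mathbb N}\frac1{2^{j+1}M}\sum_{Q\subset[-M,M),\,|Q|=2^{-j}}(L+|\zeta_Q|)^4$$
has expectation bounded in $j$. Hence $\sum_j2^{-j}S_j<\infty$ a.s.

When (1) uses $Q$, we have $\Delta_n\le2^{-j}(L+|\zeta_Q|)$. Moreover, the half of $Q$ containing $X_{n-1}$ has had fewer than $4^{j+1}$ earlier visits, so $Q$ is used at most $8\cdot4^j$ times. The default value $0$ is used only at a first visit to a unit interval. With $M=\lfloor M_N\rfloor+1$,
$$\sum_{n\le N}\min\{1,\Delta_n\}^4\le M\Big(2+16\sum_j2^{-j}S_j\Big).$$
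Jensen's inequality gives the result. ■

### A.2 Proof of Theorem 3

We may assume $1<L<\sqrt3$. Put $g:=f^2$. The first lemma finds levels that a map cannot cross downwards. Its mirror image, obtained by changing signs, finds levels that cannot be crossed upwards.

**Lemma 9** *Let $G$ be $\Lambda$-Lipschitz, $\Lambda\geq1$, with $G(x)=x+s$, $s>0$. Let $b\ge x$.*

*i. If $\Lambda<3$, there is $\eta=\eta(\Lambda)\in(0,1/4)$ with the following property. If $G(z)\ge z-s-\eta(z-x)$ on $[x,b]$ and $|y-(x-s/2)|\le\eta s$, then $G\ge y+\eta s$ on $[y,b]$.*

*ii. If $\Lambda<2$, $G(z)\ge z-\Lambda s$ on $[x,b]$ and $y=x-s$, then $G>y$ on $[y,b]$.*

**Proof.** Let $y\le x$ and suppose $G(z)\ge z-s'-\eta(z-x)$ on $[x,b]$. On $[y,x]$,
$$G-y\ge s-(\Lambda-1)(x-y).$$
At $z=x+t\in[x,b]$ we have $G(z)-x\ge\max\{s-\Lambda t,(1-\eta)t-s'\}$. Averaging the two terms with weights proportional to $1-\eta$ and $\Lambda$ gives
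$$G(z)-y\ge x-y-\frac{\Lambda s'-(1-\eta)s}{\Lambda+1-\eta}.$$
For $s'=s$, $\eta=0$ and $x-y=s/2$, the two bounds are $(3-\Lambda)s/2$ and $(3-\Lambda)s/(2\Lambda+2)$. Both are positive, so *i.* follows by continuity and homogeneity. For $s'=\Lambda s$, $\eta=0$ and $x-y=s$, both equal $(2-\Lambda)s$. ■

**Lemma 10** *Let $F$ be $L$-Lipschitz with $F(0)=0$, and let $H=[-b',b]\ni0$. Suppose that:*

*(a) no compact interval $J\ni0$ is mapped by $F$ into its interior;*

*(b) for $G\in\{F,F^2\}$ and every $y\in H$, there are $z,z'\in H$ with $z\le y\le G(z)$ and $G(z')\le y\le z'$.*

*Then $F^2$ is the identity on $H$.*

**Proof.** We first show that
$$z>0,\ F(z)=0\quad\Longrightarrow\quad F<z\ \text{ on }(-\infty,z].\tag{2}$$
On $[0,3z/2]$ we have $|F|\le Lz/2<z$. If (2) fails, there is a least $t>0$ with $F(-t)=z$, and $Lt\ge z$. We can then find $t'>Lz/2$ such that $F(-t')>0$ and $F<3z/2$ on $[-t',0]$:

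- If $t>Lz/2$, take $t'=t$.
- Otherwise take $t'\in(Lz/2,\,3z/(2L))$, which is possible because $L^2<3$. Then $F\le Lt'<3z/2$ on $[-t',0]$, and $F(-t')\ge z-L(t'-t)\ge2z-Lt'>0$.

Since $F\ge0$ at both ends of $[-t',0]$, we have $F\ge-Lt'/2>-t'$ on that interval. So $J=[-t',3z/2]$ contradicts (a), which proves (2).

By (2), its mirror image and (b), $F$ has no zero in $H\setminus\{0\}$. By symmetry, it is enough to prove the lemma on $[0,b]$ when $b>0$.

*Case 1: $F>0$ on $(0,b]$.* If $b'>0$, (b) at $y=-b'$ shows that $F<0$ on $[-b',0)$. Suppose $s_0:=\max_{[0,b]}|F(x)-x|>0$. We claim that some $x\in[0,b]$ has $s:=F(x)-x\ge s_0/L$. This is clear unless the maximum is attained at some $w>0$ with $F(w)=w-s_0$. In that event, (b) gives $0<x\le w\le F(x)$. Hence $L(w-x)\ge s_0$, and $F(x)-x\ge w-x$ proves the claim.

As $s\le(L-1)x$, the point $y=x-s$ is in $H$. Lemma 9 *ii.* gives $F>y$ on $[y,b]$, contradicting (b). So $F$ is the identity on $[0,b]$.

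*Case 2: $F<0$ on $(0,b]$.* By (b) at $y=b$, we have $b'>0$ and $F>0$ on $[-b',0)$. Let $z_-<0<z_+$ be the nearest zeros of $F$ on each side of $0$, possibly infinite. Suppose $z_+<\infty$. Then $F([0,z_+])=[-m,0]$, where $-m>z_-$ by the mirror image of (2). For $-t\in(z_-,-m)$, (2) shows that $[-t,z_+]$ contradicts (a). Hence $z_+=\infty$, and likewise $z_-=-\infty$. Thus $F$ swaps the half lines.

Suppose $s:=\max_{[0,b]}|F^2(x)-x|>0$, attained at $x$.

If $F^2(x)=x+s$, then $s\le(L^2-1)x<2x$, so $y=x-s/2\in H$. Lemma 9 *i.* gives $F^2>y$ on $[y,b]$, contradicting (b).

If $F^2(x)=x-s$, the mirror image of Lemma 9 *i.* gives $F^2<y$ on $[0,y]$, where $y=x+s/2$. Write $F([0,y])=[-m,0]$. For $t$ slightly larger than $m$, we have $0\le F<y$ on $[-t,0]$. Then $[-t,y]$ contradicts (a). ■

**Lemma 11** *Consider a path with $M_n\to\infty$ and $Z_n=o(M_n)$. Let $H_n$ be the convex hull of $X_0,\dots,X_n$. Then $\sup_{H_n}|g(x)-x|=o(M_n)$ as $n\to\infty$ along times with $|X_n|\le1$.*

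**Proof.** Since $M_n\le LM_{n-1}+|f(0)|+|Z_n|$, we also have $Z_n=o(M_{n-1})$. Consequently, the innovations up to and including the first exit from $[-R,R]$ are uniformly $o(R)$ as $R\to\infty$.

Take times $n_j\to\infty$ with $|X_{n_j}|\le1$, and put $R_j:=M_{n_j}$. Along a subsequence, $f(R_j\,\cdot)/R_j\to F$ locally uniformly and $H_{n_j}/R_j\to H$. Here $F$ is $L$-Lipschitz and $F(0)=0$. It suffices to verify (a) and (b) of Lemma 10.

Suppose $F$ maps a compact interval $J\ni0$ into its interior, with $J\subset[-C,C]$. For large $j$, induction shows that the path stays in $R_jJ$ up to and including its first exit from $[-CR_j,CR_j]$. This is absurd, so (a) holds.

Condition (b) is trivial at $y=0$. For $0<y\in H$, choose $y_j\to y$ with $y_jR_j<\max H_{n_j}$. Let $p\in\{1,2\}$ and read the path in steps of length $p$, through the time at which $\max H_{n_j}$ is attained. This sequence starts at $X_0$ or $X_1$ and ends at $X_{n_j}$ or $X_{n_j+1}$, all of which are $o(R_j)$. So it crosses $y_jR_j$ in both directions. Limit points of the rescaled starting points of these crossings give $z$ and $z'$ for $G=F^p$. Negative $y$ is treated in the same way. ■

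Let $Y_k:=X_{2k}$. An *upward passage* at scale $A$ is a stretch of consecutive values of $Y$ that lies in $[0,A]$, starts in $[0,A/5]$ and ends in $[4A/5,A]$. A *downward passage* has the two ends exchanged. Let $\eta:=\eta(L^2)$.

**Lemma 12** *There are $\gamma\in(0,1)$ and $A_0$, depending only on $L$, with the following property. If $A\ge A_0$ and $|g(x)-x|\le\eta A/11$ on $[0,A]$, then, for any initial law, the probability that $Y$ makes both passages by time $T:=A^{1+\gamma}$ is at most $2A^{-\gamma}$.*

**Proof.** Set
$$\gamma:=[12+768(1+1/\eta)^2]^{-1},\qquad r:=\sqrt{32\gamma\ln A},\qquad\varrho:=r+r/\eta .$$
We have $|Y_k-g(Y_{k-1})|\le V_k:=L|Z_{2k-1}|+|Z_{2k}|$ and $\Pr(V_k>t)\le e^{-t^2/8}$. So $\mathbb E[V_kI\{V_k>r\}]\le A^{-3\gamma}$ for large $A$. By Markov's inequality,
$$\sum_{k\le T}V_kI\{V_k>r\}\le A^{1-\gamma}\tag{3}$$
outside an event of probability at most $A^{-\gamma}$.

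Let $\mathcal U$ (respectively $\mathcal D$) be the event that (3) holds and there is an upward (respectively downward) passage by time $T$. We may assume $\Pr(\mathcal U)\ge A^{-\gamma}$ and $\Pr(\mathcal D)>0$, as otherwise there is nothing to prove. We show that $\Pr(\mathcal D)\le A^{-\gamma}$.

**Control over barriers.** Define the nonrandom sets
$$S^+:=\{y\in(A/5,4A/5):g>y+r\text{ on }[y,A]\},$$
$$S^-:=\{y\in(A/5,4A/5):g<y-r\text{ on }[0,y]\}.$$
A downward passage crosses each $y\in S^+$ at a step with $Y_k\le y<g(Y_{k-1})-r$. At such a step, $V_k>r$ and $y$ lies in an interval of length at most $V_k$. Since $\mathcal D$ is not empty, (3) gives $|S^+|\le A^{1-\gamma}$. Likewise, $|S^-|\le A^{1-\gamma}$.

**Construction of gates.** For $y\in[2A/5,3A/5]$, let
$$\Phi(y):=\max_{x\in[0,A]}\{|g(x)-x|-\eta|x-y|\}.$$
Call $y$ a *gate* if $\Phi(y)\le r/\eta$. Suppose $y$ is not a gate. Let $x$ attain the maximum and put $s:=|g(x)-x|$. Then $\eta s>r$ and $|x-y|\le s/\eta$. By maximality, $|g(z)-z|\le s+\eta|z-x|$ on $[0,A]$.

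Lemma 9 *i.*, or its mirror image, now gives an interval of length $2\eta s$ in $S^+\cup S^-$, lying within distance $2s/\eta<A/5$ of $y$. So the Hardy–Littlewood maximal function of the indicator of $S^+\cup S^-$ is at least $\eta^2/2$ at $y$. By the weak type inequality, the points that are not gates have measure $O(A^{1-\gamma})$.

We can therefore choose gates $y_1<\dots<y_m$, more than $2\varrho$ apart, with $m\ge A/(24\varrho)$. The intervals $Q_i:=[y_i-\varrho,y_i+\varrho]$ are disjoint. By definition of a gate,
$$g\le y_i+r/\eta\ \text{ on }[0,y_i],\qquad g\ge y_i-r/\eta\ \text{ on }[y_i,A].$$
Say that a step starting in $[0,A]$ *skips* $i$ if it crosses $y_i$ and lands outside $Q_i$. By the last display, such a step has $V_k>r$, and the gates it skips lie in an interval of length $V_k$. Under (3), at most $2A^{1-\gamma}\le m/4$ gates are skipped by time $T$.

**Escape from gates.** For $x\in Q_i$, let $q_i(x)$ be the probability that $Y$, started at $x$, reaches $[4A/5,\infty)$ before visiting $(-\infty,y_i]$ at a positive time. Call $i$ *good* if $\sup_{Q_i}q_i>A^{-3\gamma}$.

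Count the pairs $(k,i)$ such that $1\le k\le T$, $i$ is not good, $Y_k\in Q_i$, and such an escape follows time $k$. By the Markov property, the expected count is at most $TA^{-3\gamma}=A^{1-2\gamma}$. On $\mathcal U$, each $i$ that is neither good nor skipped contributes, at the last crossing of $y_i$ during the upward passage. If fewer than $m/2$ indices were good, we would get $A^{-\gamma}m/4\le A^{1-2\gamma}$, which is false for large $A$. So at least $m/2$ indices are good.

For $x,x'\in Q_i$, the likelihood ratio between the laws of $(X_n)_{n\ge1}$ started at $x$ and at $x'$ has second moment $\exp\{(f(x)-f(x'))^2\}\le e^{12\varrho^2}$. By the Cauchy–Schwarz inequality, every good $i$ satisfies
$$\inf_{Q_i}q_i\ge A^{-6\gamma}e^{-12\varrho^2}=A^{-1/2}.$$

**Control over $\mathcal D$.** Fix $k_0\le T$ and put $y_0:=A/5$. Let $\sigma_i$ be the first $k>k_0$ with $Y_k\le y_i$, so that $\sigma_m\le\dots\le\sigma_0$. Let $E_i$ be the event that $\sigma_i<\infty$ and $Y_k<4A/5$ for $k_0<k\le\sigma_i$. On $E_i$, let $K_i$ count the good $j>i$ with $Y_{\sigma_j}\in Q_j$.

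If $E_i$ holds, $i$ is good and $Y_{\sigma_i}\in Q_i$, then $E_{i-1}$ has conditional probability at most $1-A^{-1/2}$. Backward induction from $i=m$ gives
$$\mathbb E\big[I_{E_0}(1-A^{-1/2})^{-K_0}\big]\le1 .$$
On $\mathcal D$, take for $k_0$ the last time at which the downward passage is in $[4A/5,A]$. Then $E_0$ holds and $K_0\ge m/4$. A union bound over $k_0$ gives, for large $A$,
$$\Pr(\mathcal D)\le(T+1)\exp(-mA^{-1/2}/4)\le A^{-\gamma}.\qquad ■$$

**Proof of Theorem 3.** Apply Lemma 12 to $X$ and to $-X$, along even and along odd times, at those $A=2^j$ for which its hypothesis holds. By the Borel–Cantelli lemma, a.s. only finitely many of these double passages occur.

Let $a:=\gamma/2$, so that $1/(1-a)<1+\gamma$. Almost surely, $Z_n=O(\ln n)$ and $|X_n|\le1$ infinitely often. Suppose that on such a path $M_n>n^{1-a}$ for all large $n$. Take a large $n$ with $|X_n|\le1$, and $A=2^j$ with $A\le M_n<2A$. Changing sign if necessary, $[0,A]\subset H_n$.

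By Lemma 11, $|g(x)-x|=o(A)$ on $H_n$, so the hypothesis of Lemma 12 holds. Either the even or the odd subsequence starts at $o(A)$, reaches $[A,\infty)$, and is back at $o(A)$ by time $n+1$. Its steps are $o(A)$, so it makes both passages. Moreover, $n+1\le(2A)^{1/(1-a)}+1\le A^{1+\gamma}$. This happens for arbitrarily large $A$, which has probability zero. The bound on $\ell_N$ follows from Proposition 2. ■

### A.3 A Random Perturbation

Both lower bounds take $f=h\circ f_0$, where $f_0(0)=0$ and $h$ is an independent random map close to the identity. Define
$$v(x):=\exp\{[\ln(e+|x|)]^{1/10}\},\qquad t_0:=0,\quad t_{j+1}:=t_j+v(t_j)^2,\quad t_{-j}:=-t_j\quad(j\ge0).$$
Call the intervals $[t_j,t_{j+1})$ *cells*. On each cell, $v$ varies by a uniformly bounded factor.

Let $\xi_0=0$, and let the other $\xi_j$ be iid uniform on $[-1,1]$. Given $\epsilon\in(0,1)$, set $h(t_j):=t_j+c_0\epsilon v(t_j)\xi_j$ and interpolate linearly. For a small absolute constant $c_0$,
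$$h(0)=0,\qquad|h(x)-x|\le\epsilon v(x),\qquad|h'(x)-1|\le\epsilon/v(x)\le\epsilon\quad\text{a.e.}\tag{4}$$
Put $W_n:=f_0(X_{n-1})$, so that $W_1=0$. Call $n\ge2$ *fresh* if the cell of $W_n$ shares no endpoint with the cell of any $W_i$, $i<n$.

**Lemma 13** *For any forecaster, a.s. only $o(N)$ fresh times $n\le N$ have $\Delta_n\le v(W_n)^{1/2}$.*

**Proof.** Let $\mathcal G_n$ be generated by $f_0$, the forecaster's randomization, $Z_1,\dots,Z_n$, and the $\xi_j$ at the endpoints of the cells of $W_1,\dots,W_n$. Then $W_n$ and $\hat X_n$ are $\mathcal G_{n-1}$ measurable, and $\Delta_n$ is $\mathcal G_n$ measurable. Given $\mathcal G_{n-1}$, the $\xi_j$ not yet revealed are still iid uniform.

At a fresh time, $h(W_n)$ depends on two unrevealed variables, one of which has coefficient at least $cv(W_n)$. So the event in question has conditional probability at most $Cv(W_n)^{-1/2}$. Fresh times use distinct cells, hence these bounds sum to $o(N)$. The strong law for bounded martingale differences completes the proof. ■

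We shall use two further facts. First, suppose $f=0$ on a set $\mathcal C$ that is hit a.s., at a positive time, from every starting point. Then the chain is Harris recurrent, because the states following visits to $\mathcal C$ are iid standard normal. Second,
$$\Pr(Z_1>s+t)\le e^{-t^2/2}\Pr(Z_1>s),\qquad s,t\ge0.\tag{5}$$

### A.4 Proof of Theorem 4

Fix $\lambda\in(\sqrt3,\min\{L,2\})$. Put $\Lambda:=\lambda^2$ and $\theta:=(\Lambda-3)/4\in(0,1/4)$. Choose $\alpha,\epsilon\in(0,1)$ small, and then $D\ge1$ large, so that
$$\lambda(1+\epsilon)\le\min\{L,2\},\qquad\kappa:=\frac{2^\alpha\sqrt3+\epsilon}{\lambda(1-\epsilon)}\,\mathbb Ee^{2|Z_1|/D}<1 .$$
Let $B$ be large in terms of these constants. Put $R_k:=\exp(B^k)$ and $z_k:=u_kR_k$ for $k\ge1$, with $u_k$ iid uniform on $[2,25]$. Define
$$\mathcal C:=\{0\}\cup\bigcup_{k\ge1}[z_k,(1+\theta)z_k],\qquad f_0(x):=-\lambda\,\mathrm{sign}(x)\,\mathrm{dist}(x,\mathcal C),\qquad f:=h\circ f_0 .$$
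Then $f$ is $L$-Lipschitz, $|f(x)|\le2|x|$ and $\mathcal C=\{f=0\}$. Outside $\mathcal C$, $|f'|\ge\lambda(1-\epsilon)>\sqrt3$ a.e.

Given $f$, let $p_t(x,\cdot)$ be the density of $X_t$ on $\{\tau\ge t\}$ for the chain started at $x$.

**Lemma 14** *For a nonrandom $C$ and all $t\ge1$,*
$$p_t(x,y)\le C\kappa^t\left(\frac{D+|x|}{D+|y|}\right)^\alpha .$$

**Proof.** Let $s(x)$ equal $1$ for $x\ge0$ and $\sqrt3$ for $x\le-D$, with $\ln s$ affine in between. Put $\rho(x):=s(x)(D+|x|)^{-\alpha}$. We claim that
$$\sum_{x:f(x)=y}\rho(x)\le(2^\alpha\sqrt3+\epsilon)\rho(y),\qquad y\ne0.\tag{6}$$
Each preimage satisfies $(D+|x|)^{-\alpha}\le2^\alpha(D+|y|)^{-\alpha}$. If $y>0$, there is only one preimage and (6) follows.

If $y<0$, the preimages are the points $x>0$ at a certain distance $d\ge|y|/2$ from $\mathcal C$. Let gap $i$ be the component of $(0,\infty)\setminus\mathcal C$ ending at $z_i$. It holds at most a left and a right preimage. The right one in gap $i$ and the left one in gap $i+1$ are both at least $z_i/2$. For large $B$, with $z_0:=0$, the total contribution of these pairs over $i>k$ is at most
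$$2\sum_{i>k}(z_i/2)^{-\alpha}\le\epsilon(2D+z_k)^{-\alpha},\qquad k\ge0.$$
If $-D<y<0$, use $k=0$. Only one preimage remains, and (6) follows.

If $y\le-D$, let $k$ be the first gap holding a preimage, so that $|y|\le2d\le z_k$. At most three preimages remain. Each contributes at most $2^\alpha\rho(y)/\sqrt3$, and (6) follows again.

Since $\ln\rho$ is $(2/D)$-Lipschitz, Gaussian convolution multiplies $\rho$ by at most $\mathbb Ee^{2|Z_1|/D}$. By (6) and a change of variables, $p_t(x,\cdot)\le K\rho$ implies $p_{t+1}(x,\cdot)\le\kappa K\rho$. Finally, $p_1(x,y)\le C\rho(y)/\rho(f(x))$ and $|f(x)|\le2|x|$. ■

**Lemma 15** *For some $\beta>0$ and almost every $f$, $\mathbb E_f\tau^\beta<\infty$ and $f\in\mathcal R(L)$.*

**Proof.** We work under the joint law of $f$ and the noise. Let $\sigma_k$ be the first time $|X_n|>R_k$, and let $E_k:=\{\sigma_k<\infty,\ \sigma_k\le\tau\}$. These events decrease in $k$.

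As $z_k\ge2R_k$, the restriction of $f$ to $[-R_k,R_k]$ does not depend on $u_k$. So $u_k$ is independent of $E_k$ and of the path up to $\sigma_k$, jointly. On $[-R_k,R_k]$ we have $|f|\le2R_k$. Conditioning on the last state before exit and using (5), we get $|X_{\sigma_k}|\le3R_k$ with probability at least $1/2$ given $E_k$.

In that case, let $j=2$ if $X_{\sigma_k}>0$ and $j=3$ otherwise. Put $x^*:=\lambda^j|X_{\sigma_k}|\in(3R_k,24R_k)$. With conditional probability bounded away from zero, the next three innovations lie in $[-1,1]$ and
$$(1+\theta/3)z_k\le x^*\le(1+2\theta/3)z_k .$$
By (4), $f(x)=-\lambda x+o(R_k)$ uniformly on $[-25R_k,z_k/2]$ as $k\to\infty$. Also $x^*/\Lambda<0.4z_k$, so this approximation applies to each of the next $j$ steps. Hence $X_{\sigma_k+j}=x^*+o(R_k)$, which lies in $\mathcal C$ for large $k$. This visit precedes $\sigma_{k+1}$. It follows that $\Pr(E_k)\le C(1-c)^k$.

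By Lemma 14,
$$\Pr(\tau\ge t)\le\Pr(E_k)+\Pr(\tau\ge t,|X_t|\le R_k)\le C(1-c)^k+CR_k\kappa^t .$$
Take the largest $k$ with $R_k\le\kappa^{-t/2}$, so that $B^k\asymp t$. This gives $\Pr(\tau\ge t)\le Ct^{-2\beta}$ for some $\beta>0$, and hence $\mathbb E_f\tau^\beta<\infty$ for almost every $f$.

For such $f$, since $X_1$ has a positive density, $\mathcal C$ is hit a.s. from Lebesgue almost every point. All transition laws have densities, so it is hit from every point. ■

**Lemma 16** *For every realization of $f$, $P_f(\tau\ge t)\ge c_ft^{-1/2}$ for $t\ge1$.*

**Proof.** Let $\omega:=\Lambda(1+\theta)/(\Lambda-1)$. Since $2\theta<\Lambda-3$, we can fix $\nu\in(0,1/4)$, depending only on $\lambda$, with
$$1+\theta<\omega-2\nu<\omega+2\nu<\Lambda/2 .$$
Let $J_k$ and $J_k^*$ be the closed intervals with center $\omega z_k$ and radii $\nu z_k$ and $2\nu z_k$. On $[(1+\theta)z_k,z_{k+1}/2]$, the map $f_0^2$ is affine, with slope $\Lambda$ and fixed point $\omega z_k$. For large $B$, its inverse $\varphi(x):=\omega z_k+(x-\omega z_k)/\Lambda$ sends $J^*_{k+1}$ into $(\omega z_k,z_{k+1}/2)$.

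Let $n$ be the least integer with $I_0:=\varphi^n(J^*_{k+1})\subset J_k$. By minimality, $\Lambda^{-n}z_{k+1}\ge\nu z_k/8$, so
$$|I_0|\ge(\nu/4)|J_k|.$$
Also $\Lambda^n\ge z_{k+1}/z_k$, so $n\ge B^k$ for large $B$.

For $i\le2n$, let $I_i$ be the $i^{th}$ image of $I_0$ under $f_0$. It has length $l_i=\lambda^il_0$, and $I_{2n}=J^*_{k+1}$. None of these intervals meets $\mathcal C$, and $f_0$ has slope $-\lambda$ on each. From the formula for $\varphi$, $l_i\le|x|\le Cl_i$ on $I_i$, with $C$ depending only on $\nu$.

Put $\delta_0:=0$ and $\delta_i:=\delta_{i-1}+2l_i^{-1/2}$. Let $I_i'$ be $I_i$ with length $\delta_il_i$ removed at each end. For large $B$ we have $\delta_{2n}\le1/4$, so $I'_{2n}\supset J_{k+1}$. By (4), $h$ moves points of $I_i$ by at most $\sqrt{l_i}$. Hence $f(I'_{i-1})$ contains the $\sqrt{l_i}$-neighborhood of $I'_i$.

A constant lower bound for $p_t(0,\cdot)$ on $I'_{i-1}$ therefore gives one for $p_{t+1}(0,\cdot)$ on $I'_i$, after multiplication by
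$$\frac{\Pr(|Z_1|\le\sqrt{l_i})}{\lambda\,(1+1/v(l_i))}.$$
The $l_i$ grow geometrically, and $l_0$ is large when $B$ is. So the product of these factors is at least $\Lambda^{-n}/2=|I_0|/(4|J_{k+1}|)$.

Thus $p_t(0,\cdot)\ge\mu/|J_k|$ on $J_k$ implies $p_{t+2n}(0,\cdot)\ge(\nu/16)\mu/|J_{k+1}|$ on $J_{k+1}$. Starting from the Gaussian density $p_1(0,\cdot)$ on $J_1$, we obtain $P_f(\tau\ge B^k)\ge c_f(\nu/16)^k$. It remains to take $B\ge(16/\nu)^2$. ■

**Proof of Theorem 4.** Lemmata 15 and 16 give recurrence and *iii.* Now fix $f$. Define the *age* of $n\ge1$ as $n-j$, where $j<n$ is the last earlier time in $\mathcal C$. Call $n\le N$ *late* if its age is at least $N^{1/4}$.

The times between visits to $\mathcal C$ are iid. By Lemma 16, the probability of more than $N^{2/3}$ visits by time $N$ is at most $\exp(-c_fN^{1/6})$ for large $N$, after adjusting $c_f$. So, a.s. for large $N$, all but $N^{11/12}$ of the times $n\le N$ are late. We show that, a.s. for large $N$, all late times are fresh.

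Put $w:=\exp(N^{1/9})$ and $m:=\lceil N^{1/8}\rceil$. The event $\Omega_N:=\{\max_{i\le N}|Z_i|\le N\}$ holds a.s. for large $N$. On it, $|X_i|,|W_i|\le N2^N$ for $i\le N$. By (4) and the size of the cells, a late time $n$ that is not fresh has $|X_n-X_i|\le w$ for some $i<n$.

Fix $i,j<n\le N$ with $t:=n-j\ge N^{1/4}$. We bound the probability that $\Omega_N$ holds, $n$ has age $t$, and $|X_n-X_i|\le w$.

*Case $i\le j$.* Condition on the path up to time $j$. The chain then continues as if started at $0$, so Lemma 14 gives the bound $Cw\kappa^t$.

*Case $j<i\le n-m$.* Condition on the path up to time $i$. Lemma 14 gives the bound $Cw(1+w)^\alpha\kappa^m$.

*Case $n-m<i<n$.* Condition on $Z_{i+1},\dots,Z_n$, which are independent of the path up to time $i$. Then $X_n=\Psi(X_i)$ for a fixed map $\Psi$. For large $N$, the set $[-N2^N,N2^N]\setminus\mathcal C$ is a union of at most $N$ intervals of monotonicity of $f$. Recording which of them contain $X_i,\dots,X_{n-1}$ divides the possible values of $X_i$ into at most $N^m$ intervals.

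On each of these, $\Psi$ is monotone with $|\Psi'|\ge\sqrt3$, so $\{|\Psi(x)-x|\le w\}$ has length at most $3w$. On the event that $j$ is the last visit to $\mathcal C$ before $i$, the density of $X_i$ is at most $C\kappa^{t-m}$. This gives the bound $CwN^m\kappa^{t-m}$.

All three bounds are $o(N^{-5})$. Summing over $i,j,n$ and using the Borel–Cantelli lemma proves the claim on freshness.

By Lemma 14 again, the probability that $n$ has age $t$ and $|X_n|\le\kappa^{-t/2}$ is at most $C\kappa^{t/2}$. So, a.s. for large $N$, all late times have $|X_n|\ge\exp(cN^{1/4})$. This proves *ii.* At these times $|W_n|\ge(|X_n|-N)/2$, so
$$v(W_n)^{1/2}\ge\exp(cN^{1/40})>\exp(N^{1/50}).$$
These statements hold $P_f$-a.s. for almost every $f$, and hence a.s. under the joint law. Lemma 13 now gives *i.* ■

### A.5 Proof of Proposition 6

Choose $\lambda>1$, small $\epsilon,\delta>0$ and $A>2$ such that
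$$\lambda(1+\epsilon)\le\min\{L,2\},\qquad\lambda(1-\epsilon)(1-2/A)\ge1+2\delta .$$
Let $z_1=2$, with nonrandom $z_{k+1}>2Az_k$ to be chosen. Put
$$\mathcal C:=(-\infty,0]\cup\bigcup_k[z_k,2z_k],\qquad f_0:=\lambda\,\mathrm{dist}(\cdot,\mathcal C),\qquad f:=h\circ f_0 .$$
As $f\ge0$, we have $X_n\ge Z_n$, so the chain is unbounded above. On $(-\infty,z_k]$ we have $f\le z_k$. By (5), from any starting point, the first passage above $z_k$ a.s. lands in $[z_k,2z_k]$ for all large $k$. Hence $f\in\mathcal R(L)$.

Let $T_k$ be the first time $X_n\ge Az_k$. Since $X_n\ge Z_n$, there is an integer $n_k\geq1$, depending only on $k$ and $Az_k$, with $\Pr(T_k>n_k)\le2^{-k}$. Put $N_k:=kn_k$. Since $|f(x)|\le2|x|$, we can then choose $z_{k+1}$ so large that $\Pr(M_{N_k}>z_{k+1}/2)\le2^{-k}$, whatever the later choices.

By the Borel–Cantelli lemma and Gaussian tails, a.s. for large $k$ neither exceptional event occurs, and
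$$Z_{T_k+i+1}\ge-\delta(1+\delta)^iz_k\qquad\text{for all }i\ge0.$$
On $[Az_k,z_{k+1}/2]$ we have $f(x)\ge(1+2\delta)x$. By induction, $X_{n+1}\ge(1+\delta)X_n$ for $T_k\le n<N_k$.

Over these times, $W_{n+1}=\lambda(X_n-2z_k)$ starts above $Az_k$ and grows by a factor of at least $1+\delta$ per step. All earlier values of $W$ lie in $[0,2Az_k]$. Cells near $x$ have length $o(x)$, so every $n\in[T_k+C,N_k]$ is fresh for large $k$. As $T_k/N_k\to0$ and $v\ge1$, Lemma 13 gives $\ell_{N_k}\to1$. ■
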